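# Extrinsic means on shape spaces: The computational cost of orientation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Extrinsic means of reflection shapes and of affine shapes of $k$ landmarks in $\mathbb R^m$ can be read off from one eigendecomposition. We ask whether other embeddings or other shape spaces can be as tractable. We consider $O(k-1)$-equivariant embeddings into tensor spaces of bounded order that are given by one semialgebraic formula for all $k$. For Kendall's shape space with $m\ge3$, we prove that every such embedding that is an immersion on the manifold part has a sample extrinsic mean and variation that are NP-hard to compute to accuracy $k^{-C}$. For affine shapes we prove a dichotomy: either the extrinsic distance is, for all large $k$, a multiple of the usual distance between projection matrices, or the same hardness holds. When the formula does not involve $k$, accuracy $\varepsilon$ is attainable in time $\exp(\varepsilon^{-C})$ times a polynomial. In the hard cases this is optimal up to the value of $C$, under the exponential time hypothesis.

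*AMS (2020) subject classification.* Primary 62R30; Secondary 68Q17, 15A69.

*Keywords and phrases.* Equivariant embedding, extrinsic mean and variation, Kendall's shape space, affine shape, NP-hardness, nuclear norm.

## 1 Introduction

The shape of a $k$-ad, a list of $k$ landmarks in $\mathbb R^m$, is its orbit under a group of transformations. To average shapes extrinsically, one embeds the shape space in a Euclidean space, averages there, and takes the nearest embedded shape (Bhattacharya and Patrangenaru (2003)). The main attraction of this method is that the last step can often be done exactly.

For Kendall's planar shapes the mean is a leading eigenvector. Bhattacharya (2008, Corollary 6.1) obtained an equally simple formula in every dimension for *reflection shapes*, under the embedding of Bandulasiri and Patrangenaru (2005) and Dryden et al. (2008). His article also treats *affine shapes*, using the embedding by projection matrices (Dimitrić (1996)) and a formula of Sugathadasa (2006). Neither notion of shape distinguishes an object from its mirror image. Kendall's space $\Sigma_m^k$ does, but the planar eigenvector method does not carry over to its Procrustes means when $m\ge3$ (see Huckemann (2011)). Since there are many equivariant embeddings, one may hope that a well chosen one would give a tractable mean on $\Sigma_3^k$.

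We show that, unless P = NP, none does, provided that it is *uniform*. This means that it is continuous and injective on the whole shape space, takes values in tensors of bounded order, and is semialgebraic jointly in the shape and in $k$. All the embeddings just mentioned are uniform. Theorem 4.1 states that for $m\ge3$ the extrinsic mean is NP-hard for every uniform embedding of $\Sigma_m^k$ that is an immersion on the manifold part. Theorem 5.1 states that on affine shape space the known mean is the only one arising from a uniform embedding that is not NP-hard.

Earlier hardness results concern particular objective functions. Nesterov (2003) treated cubic forms on the sphere, using the theorem of Motzkin and Straus (1965); see also Hillar and Lim (2013). Lai et al. (2024), the closest work to ours, treated general quadratic functions of a projection matrix and general cubic functions on Stiefel manifolds. Mixon et al. (2026) proved hardness of the Fréchet mean in $\mathbb R^d/\{\pm1\}$, and Peregudin (2026) studied power means of subspace volumes. Here the embedding is chosen by an adversary, so the available objective functions form an unknown invariant subspace. They must also arise from actual samples, and the optimizer may avoid their difficult part by moving to a degenerate shape.

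Section 2 describes the class of embeddings. Section 3 gives a general hardness criterion. It combines Nesterov's form with the multiplicativity theorem of Zhu et al. (2010) and with nuclear norm duality, to obtain a reduction that works for an unknown tensor. Section 4 verifies the criterion on Kendall's spaces, through an analysis near their singular set. Section 5 treats affine shapes. Section 6 gives algorithms which show that the order of the tensors and the required accuracy are both essential.

Our results concern worst-case samples, with $m$ fixed and $k$ growing. They make no claim about fixed $k$, about intrinsic or Procrustes means, or about infinite-dimensional embeddings.

## 2 Equivariant Embeddings of Shape Spaces

Fix $m$, put $q=k-1$, and remove translation with a Helmert matrix. A *preshape* is an $m\times q$ matrix $z$ of Euclidean norm one. Its row space is $\operatorname{row}(z)\subset\mathbb R^q$. We write $M$ for any of the following compact spaces.

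- Kendall's space $\Sigma_m^k$ consists of preshapes modulo $SO(m)$. Its *manifold part* consists of the shapes of rank at least $m-1$.
- The reflection shape space $R\Sigma_m^k$ consists of preshapes of any rank modulo $O(m)$.
- The affine shape space $A\Sigma_m^k$ consists of preshapes with $zz'=I_m/m$, modulo $O(m)$. It is the Grassmannian of $m$-planes in $\mathbb R^q$.

The group $O(q)$ acts on $M$ by $z\mapsto zg'$. Every finite-dimensional orthogonal representation of $O(q)$ is contained in a space
$$E=\bigoplus_{i=1}^{h}(\mathbb R^q)^{\otimes r_i},$$
so we consider equivariant maps $J:M\to E$. We regard tensors as multilinear forms and call their arguments *legs*.

Write $z=yV'$, where $y$ is $m\times m$ and $V'V=I_m$. Then $J(z)$ is fixed by every orthogonal map that fixes the columns of $V$. By the first fundamental theorem of invariant theory (Weyl (1939)), its components have the form
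$$J_i(yV')=\sum_\pi \delta_\pi\otimes V^{\otimes(r_i-2|\pi|)}\gamma_{i\pi}(y,q). \tag{2.1}$$
Here $\pi$ runs over sets of disjoint pairs of legs, $\delta_\pi$ places the identity of $\mathbb R^q$ on each pair, and $\gamma_{i\pi}$ is a tensor over $\mathbb R^m$ on the remaining legs.

Throughout, semialgebraic sets and functions are defined with rational coefficients.

**Definition 2.1.** A *uniform embedding* is a family of continuous, injective, equivariant maps $J:M\to E$, one for each large $q$, such that $h,r_1,\dots,r_h$ do not depend on $q$ and the $\gamma_{i\pi}$ can be chosen semialgebraic in $(y,q)$.

Since (2.1) is automatic for each $q$, the assumptions are bounded order and a common semialgebraic formula. Constants below may depend on this formula and on $m$.

A sample $X_1,\dots,X_n$ is given by rational $m\times q$ configuration matrices. With $\bar J=n^{-1}\sum J(X_i)$, its Fréchet function is
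$$F_n(p)=\frac1n\sum_i\|J(X_i)-J(p)\|^2=\|J(p)-\bar J\|^2+\frac1n\sum_i\|J(X_i)-\bar J\|^2. \tag{2.2}$$
The minimizers of $F_n$ are the *sample extrinsic means*, and its minimum $V_n$ is the *sample extrinsic variation*.

**Definition 2.2.** A uniform embedding is *hard* if, for some $C$, it is NP-hard to compute $V_n$ with error at most $k^{-C}$ for samples of size $n\le k^C$.

Let $K$ be the convex hull of $J(M)$ and $K^\circ$ its relative interior. Let $\Pi$ be the orthogonal projection onto the span of $K-K$. A *nearest shape* to $\mu\in K$ is a minimizer of $\|J(p)-\mu\|$.

*2.1. Cores.* A tensor is *traceless* if every contraction of two legs vanishes.

**Lemma 2.1.** *Let $q$ be large. For each $(i,\pi)$, with $r=r_i-2|\pi|$, there is an equivariant map $t$ on $M$ such that $t(p)\in\operatorname{row}(p)^{\otimes r}$ and*
$$\langle\delta_\pi\otimes T,J_i(p)\rangle=\langle T,t(p)\rangle\quad\text{for all traceless }T. \tag{2.3}$$
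*The vector $J(p)$ is a linear function of these tensors. Conversely, each of them is a linear function of $J(p)$ on the shapes whose rows lie in a given subspace of dimension at most $q/2$.*

*Proof.* Contract (2.1) with $\delta_\pi\otimes T$. A term joining two legs of $T$ vanishes, a closed loop gives $q$, and joining two factors $V$ gives $I_m$. This proves (2.3) with $t=V^{\otimes r}\tilde\gamma(y,q)$, where $\tilde\gamma$ is semialgebraic.

Suppose that $t\in U^{\otimes r}$ with $\dim U\le q/2$, and take an isometry $\iota:U\to U^\perp$. For $u_l\in U$, the real part of $\bigotimes_l(u_l+\mathrm i\,\iota u_l)$ is traceless, and its inner product with $t$ is $t(u_1,\dots,u_r)$. Thus $t$ is linearly determined by (2.3). This proves the converse assertion. For $q\ge4m$ it also shows that $t$ depends only on the shape and is equivariant. Intersecting over all choices of $V$ gives $t(p)\in\operatorname{row}(p)^{\otimes r}$.

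Finally, the tensors $\delta_\pi\otimes T$ span $E$. This follows by induction on the order, because the orthogonal complement of the traceless tensors is spanned by tensors with an identity factor. □

We call the maps $t$ the *cores* of $J$. Whether a core vanishes identically is a semialgebraic condition on $q$, so the answer is the same for all large $q$. The *degree* of $J$ is the largest order of a core that does not vanish for large $q$.

*2.2. Dependence on the number of landmarks.* We use the Tarski–Seidenberg theorem and three standard facts about semialgebraic objects in a fixed number of variables (Bochnak et al. (1998), Basu et al. (2006)).

- **(S1)** If a semialgebraic condition on $(N,\xi)$ has a solution $\xi$ for every large integer $N$, then it has a semialgebraic solution $\xi(N)$ for all large $N$.
- **(S2)** A semialgebraic function that is positive at all large integers eventually lies between $N^{-C}$ and $N^C$.
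- **(S3)** A fixed semialgebraic function can be evaluated at a rational point to $s$ digits in time polynomial in $s$ and the input length.

Distances $\|J(z)-J(w)\|$ and entries of $J(z)$ are semialgebraic functions of $q$ and of Gram matrices of bounded size. So they can be computed in polynomial time. By (S2), $\|J\|$ is polynomially bounded, and for every $C$ there is $C'$ such that, for large $q$,
$$\|z-w\|\le q^{-C'}\ \Longrightarrow\ \|J(z)-J(w)\|\le q^{-C}. \tag{2.4}$$

**Remark 2.1.** For a hard embedding and a large enough $C'$, it is therefore NP-hard to find $p$ with $F_n(p)\le V_n+k^{-C'}$. It is also NP-hard to find a preshape within $k^{-C'}$ of a preshape of a sample extrinsic mean.

Now fix $c\ge0$ and $b\ge1$. For $q=c+bN$ write
$$\mathbb R^q=H\oplus(\mathbb R^b\otimes\mathbb R^N),\qquad H=\mathbb R^c, \tag{2.5}$$
and let $G=O(N)$ act on the last factor. Put $W=\mathbb R^b\otimes\mathbb R^{mb}$. The part of a preshape in $H^\perp$ consists of $mb$ vectors of $\mathbb R^N$. Hence every $G$-orbit meets the set $M_0$ of shapes with rows in $H\oplus W$, and $M_0$ does not depend on $N$.

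For large $N$, the $O(N-mb)$-invariant tensors of a given order have a basis indexed independently of $N$. Its elements are products of basis vectors of $H\oplus W$ and tensors $e_\beta\otimes e_{\beta'}\otimes I_{N-mb}$. In these coordinates, products and contractions are polynomial in $N$. Averaging over $G$ is the orthogonal projection onto the $G$-invariant tensors, so it is rational in $N$. The coordinates of $J(p)$ are semialgebraic in $(p,N)$ for $p\in M_0$.

We always use these coordinates for invariant tensors. Thus (S1)–(S3) apply to means and covariances of $J$ over $G$-orbits, and to minima of the $G$-invariant functions that occur below.

## 3 A Hardness Criterion

We keep the decomposition (2.5).

*3.1. Samples with a prescribed Euclidean mean.*

**Lemma 3.1.** *For $G$-invariant $\mu$, the condition $\mu\in K^\circ$ is semialgebraic in $(\mu,N)$. Let $\mu=\mu_N$ be a semialgebraic choice of such points. Then there is $C_0$ with the following property. For each $C$, given a large $N$ and a rational $A\in E$ with $\|A\|\le N^{-C_0}$, one can construct, in time polynomial in $N$ and the length of $A$, a sample of size $N^{O(1)}$ with*
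$$\|\bar J-\mu-\Pi A\|\le N^{-C}.$$

*Proof.* We first claim that, for a constant $h_0$, an invariant $\mu$ lies in $K^\circ$ exactly when it is the mean of $J$ under a mixture $Q$ of at most $h_0$ uniform distributions on $G$-orbits whose images affinely span $K$.

Such a mean lies on no proper supporting hyperplane, so it is in $K^\circ$. Conversely, the length of $E$ as a $G$-module is at most $\dim\operatorname{End}_G(E)$, which is bounded. Hence boundedly many orbits affinely span $K$. Let $\mu_1$ be the mean of their equal mixture. For $\mu\in K^\circ$, write $\mu=(1-\beta)\mu_0+\beta\mu_1$ with $0<\beta<1$ and $\mu_0\in K$. The point $\mu_0$ is invariant, so Carathéodory's theorem in the space of invariants expresses it as a mixture of boundedly many orbit means. This proves the claim.

Let $\Gamma$ be the covariance of $J$ under $Q$, and $\Gamma^+$ its Moore–Penrose inverse. Both are invariant tensors. The spanning condition says that $\Gamma\Gamma^+$ fixes $J(p)-\mu$ for all $p\in M_0$. This proves the first assertion.

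By (S1), choose $Q$ semialgebraically in $N$. Then $\Pi=\Gamma\Gamma^+$ is computable, and $\|\Gamma^+\|$ is polynomially bounded by (S2). For large $C_0$, the function
$$\varphi(x)=1+\langle\Gamma^+A,J(x)-\mu\rangle$$
takes values in $[1/2,3/2]$. So $\varphi Q$ is a probability distribution, and under it $J$ has mean $\mu+\Pi A$.

It remains to discretize. Let $\rho$ be the representation of $G$ on $\mathbb R\oplus E\oplus(E\otimes E)$, which has polynomial dimension. Both $\varphi(gp)$ and $\varphi(gp)J(gp)$ are linear in $\rho(g)$, with polynomially bounded coefficients. We therefore need a list of elements of $G$ over which the average of $\rho$ approximates $\int_G\rho$.

We use the greedy form of Maurey's approximation argument (Pisier (1981)). Given a weighted list of vectors of norm at most $R$ with mean $\bar v$, select $v_1,v_2,\dots$ from it so that
$$\Big\langle v_l-\bar v,\ \sum_{i<l}(v_i-\bar v)\Big\rangle\le0.$$
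This is possible because the weighted average of the left side is zero. The average of the first $L$ selections is within $2R/\sqrt L$ of $\bar v$. Call this *thinning*.

In Hurwitz's parametrization, a Haar element of $O(N)$ is a product of a random coordinate sign and $N(N-1)/2$ independent plane rotations. Their angles have densities proportional to $|\sin|^l$ with $l\le N$ (see Diaconis and Forrester (2017)). Replace each angle distribution by a polynomially fine weighted grid. Multiply the factors one at a time, and thin the list of matrices $\rho(g)$ after each multiplication. Averages of orthogonal matrices are contractions, so the $O(N^2)$ errors at most add. Polynomial $L$ and polynomial working precision thus give any prescribed inverse polynomial accuracy.

Apply the resulting list to the orbit representatives of $Q$, and weight by $\varphi$. Normalize the weights and thin once more, now using the vectors $J(x)$. Finally round the configurations to rational ones, using (2.4). □

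*3.2. Tensors from graphs.* Let $\|T\|_{\rm op}$ be the maximum of a multilinear form $T$ on unit vectors. Its dual norm is the nuclear norm $\|\cdot\|_*$. Both are orthogonally invariant and unchanged when the underlying space is enlarged. Fix $j\ge3$ and put
$$\sigma(\omega)=j^{-j/2}\sqrt{2(1-1/\omega)}.$$

**Lemma 3.2.** *Given a graph with clique number $\omega\ge2$ and a rational $\varepsilon\in(0,1)$, one can construct, in time polynomial in the size of the graph and $1/\varepsilon$, an integer $N$ at least the number of vertices and a rational traceless tensor $T\in(\mathbb R^b\otimes\mathbb R^N)^{\otimes j}$ such that $\|T\|_{\rm op}\le\sigma(\omega)$ and*
$$(1-\varepsilon)\sigma(\omega)\|v\|_*\le\max_{g\in G}\langle T,gv\rangle\le\sigma(\omega)\|v\|_*\qquad\text{for all }v\in W^{\otimes j}. \tag{3.1}$$

*Proof.* Following Nesterov (2003), take variables $x_a$ for the vertices and $x_{aa'}$ for the edges. Add variables $y_1,\dots,y_{j-3}$, making $D$ in all. Let $S$ be the symmetric tensor of the form
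$$y_1\cdots y_{j-3}\sum_{\{a,a'\}\text{ an edge}}x_ax_{a'}x_{aa'}.$$
The entries of $S$ are nonnegative, and they vanish when two indices coincide.

By Motzkin and Straus (1965), the maximum of $\sum_{\rm edges}p_ap_{a'}$ over probability vectors is $(1-1/\omega)/2$. Suppose the vertex and edge variables have squared norms $\alpha$ and $\beta$. By Cauchy–Schwarz, the maximum of the displayed sum is then $\alpha\sqrt{\beta(1-1/\omega)/2}$. On the unit sphere the best allocation is $\alpha=2/j$ and $\beta=y_i^2=1/j$. So the form has maximum $\sigma(\omega)$, attained at some unit vector $\xi$. A symmetric tensor attains its operator norm on the diagonal (Banach (1938)), and hence $\|S\|_{\rm op}=\sigma(\omega)$.

Let $B_1,\dots,B_L$ be a rational $\varepsilon$-net of the unit ball of $(W^{\otimes j},\|\cdot\|_{\rm op})$. The dimension is fixed, so a grid gives one in time $\varepsilon^{-O(1)}$. Put $N=mbLD$, identify $\mathbb R^b\otimes\mathbb R^N$ with $W\otimes\mathbb R^L\otimes\mathbb R^D$, and set
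$$T=\sum_{l=1}^L B_l\otimes e_l^{\otimes j}\otimes S.$$
This tensor is traceless because $S$ is.

Let $x^1,\dots,x^j$ be unit vectors, with blocks $x^i_l\in W\otimes\mathbb R^D$ and $x^i_{l,a}\in W$. As in Zhu et al. (2010), nonnegativity of $S$ gives
$$T(x^1,\dots,x^j)\le\sum_l\sum_{a_1,\dots,a_j}S_{a_1\dots a_j}\prod_i\|x^i_{l,a_i}\|\le\sigma(\omega)\sum_l\prod_i\|x^i_l\|\le\sigma(\omega).$$
This proves both upper bounds.

For the lower bound, choose $l$ with $\langle B_l,v\rangle\ge(1-\varepsilon)\|v\|_*$. Choose $g$ that sends each $u\in\mathbb R^{mb}$ to $u\otimes e_l\otimes\xi$. Then $\langle T,gv\rangle=\sigma(\omega)\langle B_l,v\rangle$. □

*3.3. The criterion.* Fix vectors $\zeta_\alpha=e_\alpha+\mathrm i\hat e_\alpha$, where all the $e_\alpha,\hat e_\alpha$ are distinct basis vectors of $H$.

**Definition 3.1.** A *probe of order $j$* is a map $v:M\to(H^\perp)^{\otimes j}$ obtained from a core as follows. Restrict $j$ of its legs to $H^\perp$, insert vectors $\zeta_\alpha$ in the remaining legs, if any, and take the real or the imaginary part.

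There are finitely many probes. Each is $G$-equivariant and maps $M_0$ into $W^{\otimes j}$.

The bilinear products $\zeta_\alpha\cdot\zeta_\beta$ all vanish. So if $T$ is a traceless tensor on $H^\perp$, its tensor product with any of the $\zeta_\alpha$ is still traceless. By (2.3),
$$\langle T,v(p)\rangle=\langle\tilde T,J(p)\rangle$$
for an explicit $\tilde T\in E$. This $\tilde T$ is rational if $T$ is, and $G$-invariant if $T$ is. With $A=\theta\tilde T/2$ we obtain
$$\|J(p)-\mu-\Pi A\|^2=\|J(p)-\mu\|^2-\theta\langle T,v(p)\rangle+2\langle A,\mu\rangle+\|\Pi A\|^2. \tag{3.2}$$

Call a probe $v$ *active at $\mu$* if there is a nearest shape $p$ to $\mu$ for which one of the following holds:

- $v(p)\ne0$;
- there is a curve $p_\tau$, defined for $\tau$ near $0$ and with $p_0=p$, along which $J$ and $v$ are differentiable at $0$ and $\dot v\ne0$.

**Proposition 3.1.** *Suppose that, for every large $N$, some probe of order at least three is active at some $G$-invariant $\mu\in K^\circ$. Then $J$ is hard.*

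*Proof.* For $\theta\ge0$ define
$$\Psi(\theta)=\min_{p\in M}\{\|J(p)-\mu\|^2-\theta\|v(p)\|_*\}.$$
This function is concave and nonincreasing. We claim that
$$\Psi(\theta)<\Psi(0)\qquad\text{for all }\theta>0. \tag{3.3}$$
This is clear if $v(p)\ne0$ at a nearest shape. Otherwise, along the given curve, the first term is $\Psi(0)+o(\tau)$ by minimality, while $\|v(p_\tau)\|_*=|\tau|\,\|\dot v\|_*+o(\tau)$. This proves (3.3).

The minimum may be taken over $M_0$, so (3.3) is a semialgebraic condition. By Lemma 3.1 and (S1), it holds for all large $N$ with one fixed probe, of order $j\ge3$, and a semialgebraic choice of invariant $\mu_N\in K^\circ$.

Deciding whether a graph has $\omega\ge w$, with $w$ part of the input, is NP-complete (Karp (1972)). We may assume that the graph is large, that it has an edge, and that $w$ lies between $3$ and the number of vertices. Apply Lemma 3.2 with $\varepsilon=1/(4w^2)$. Take $\theta=N^{-C_1}$, with $C_1$ fixed and so large that $A=\theta\tilde T/2$ is admissible in Lemma 3.1. Put
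$$\Lambda=\min_p\{\|J(p)-\mu\|^2-\theta\langle T,v(p)\rangle\}.$$
Minimizing first over each $G$-orbit and using (3.1) gives
$$\Psi(\theta\sigma(\omega))\le\Lambda\le\Psi((1-\varepsilon)\theta\sigma(\omega)).$$

Let $a=(1-\varepsilon)\theta\sigma(w)$. Since
$$\frac{\sigma(w-1)}{\sigma(w)}=\sqrt{1-(w-1)^{-2}}\le(1-\varepsilon)^2,$$
we have $\Lambda\le\Psi(a)$ if $\omega\ge w$, and $\Lambda\ge\Psi((1-\varepsilon)a)$ if $\omega<w$. By concavity, these two thresholds differ by at least
$$\varepsilon\{\Psi(0)-\Psi(a)\}\ \ge\ \frac1{4N^2}\Big\{\Psi(0)-\Psi\big(\tfrac12j^{-j/2}N^{-C_1}\big)\Big\}.$$
The right side is a semialgebraic function of $N$ alone, and it is positive by (3.3). By (S2) it exceeds $N^{-C_2}$ for some $C_2$.

Construct the sample of Lemma 3.1 with sufficiently high accuracy. By (2.2) and (3.2), $V_n$ equals $\Lambda$ plus a number computable in polynomial time, up to an error of $N^{-C_2}/10$. Both thresholds are computable by (S3). Hence knowing $V_n$ within $N^{-C_2}/10$ decides whether $\omega\ge w$. □

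## 4 Kendall's Shape Spaces $\Sigma_m^k$

The main result of the article is the following.

**Theorem 4.1.** *Let $m\ge3$. Every uniform embedding of $\Sigma_m^k$ that is a $C^1$ immersion on the manifold part is hard.*

**Remark 4.1.** Such embeddings exist. One is $J(z)=(z'z,\ z_1\wedge\dots\wedge z_m)$, where the $z_i$ are the rows of $z$. The first component determines the reflection shape and the second determines the orientation. The differential of the first component is injective at rank $m$. At rank $m-1$, its kernel consists of displacements that add a last row orthogonal to the others, and the second component detects these.

Throughout this section $J$ is as in the theorem. A nearly uniform sample may have a collinear mean, at which orientation plays no role. We therefore begin by finding a highly symmetric distribution whose means lie in the manifold part.

**Lemma 4.1.** *Let $\mathbb R^q=H_0\oplus(\mathbb R^2\otimes\mathbb R^{N_0})$, with $\dim H_0=m-2$ and $N_0$ large. There is an $O(N_0)$-invariant $\mu\in K^\circ$ all of whose nearest shapes have rank at least $m-1$.*

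*Proof.* Let $Y$ be the image under $J$ of the shapes of rank at most $m-2$. It is a compact semialgebraic set, so it is a smooth submanifold near each point of an open dense subset of $Y$.

Let $e_1,\dots,e_{m-2}$ be an orthonormal basis of $H_0$. For a unit vector $s\in\mathbb R^{m-2}$ with positive entries and a unit vector $u\perp H_0$, let $x(s,\tau,u)$ be the shape with rows
$$\sqrt{1-\tau^2}\,s_1e_1,\ \dots,\ \sqrt{1-\tau^2}\,s_{m-2}e_{m-2},\ \ \tau u,\ \ 0.$$
Write $x(s)$ for this shape when $\tau=0$. By density and equivariance, we can choose $s^0$ so that $Y$ is smooth near $y_0=J(x(s^0))$. Near $y_0$, the nearest point map onto $Y$ is single-valued and continuous.

Because the last row is zero, $x(s,\tau,u)$ is even in $u$ and is fixed by the reflection in each $e_i$. For $(s,\tau)$ near $(s^0,0)$, the point of $Y$ nearest to its image is therefore fixed by the same reflections. The Gram matrix $z'z$ of the corresponding shape has each $e_i$ as an eigenvector, with positive eigenvalue, and has rank at most $m-2$. So this shape is $x(\phi(s,\tau))$ for some continuous $\phi$ with $\phi(s,0)=s$. By equivariance, $\phi$ does not depend on $u$.

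Apply Brouwer's theorem, in a chart, to $s\mapsto s-\phi(s,\tau)+s^0$ on small balls about $s^0$. It gives sequences $s_\nu\to s^0$ and $\tau_\nu\downarrow0$ with $\phi(s_\nu,\tau_\nu)=s^0$. (For $m=3$, $s=1$ and this step is unnecessary.) The vectors
$$d_\nu(u)=J(x(s_\nu,\tau_\nu,u))-y_0$$
are thus normal to $Y$ at $y_0$. They are even and $O(H_0^\perp)$-equivariant in $u$. Their common length $\ell_\nu$ is positive, by injectivity, and tends to zero. Along a subsequence, $d_\nu/\ell_\nu$ converges at one point, and hence uniformly, to a continuous even equivariant function $d$ of norm one.

Let a bar denote the average over the unit sphere of the first copy $U$ of $\mathbb R^{N_0}$ in $H_0^\perp$. We claim that $\bar d\ne0$. Otherwise, by equivariance, $d$ would average to zero on every $N_0$-dimensional subspace of $H_0^\perp$, and hence on every hyperplane. By the Funk–Minkowski theorem, a continuous even function with this property vanishes (see Groemer (1996)). This contradicts $\|d\|=1$.

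Fix a large $\nu$ and put $\mu=y_0+\bar d_\nu$. This is an $O(N_0)$-invariant point of $K$, and $\langle\bar d_\nu,\bar d\rangle>0$. Since $\bar d_\nu$ is a short normal vector, $\operatorname{dist}(\mu,Y)=\|\bar d_\nu\|$. For a unit vector $u\in U$, invariance gives $\langle\bar d_\nu,d(u)\rangle=\langle\bar d_\nu,\bar d\rangle$. Therefore, as $\nu'\to\infty$,
$$\|\mu-J(x(s_{\nu'},\tau_{\nu'},u))\|^2=\|\bar d_\nu\|^2-2\ell_{\nu'}\langle\bar d_\nu,\bar d\rangle+o(\ell_{\nu'}).$$
It follows that $\operatorname{dist}(\mu,J(M))<\operatorname{dist}(\mu,Y)$. This strict inequality persists when $\mu$ is moved slightly towards an invariant point of $K^\circ$. □

Next we show that orientation forces a core of order at least three to involve a direction outside $H_0$. Write $f\otimes_l t$ for the tensor obtained by inserting $f$ as the $l$-th leg.

**Lemma 4.2.** *Let $p$ have rank at least $m-1$, and let $\dim H_0=m-2$. There are a core $t$ of order $r\ge3$ and tensors $t_1,\dots,t_r\in\operatorname{row}(p)^{\otimes(r-1)}$, not all in $H_0^{\otimes(r-1)}$, with the following property. For every unit vector $f\perp\operatorname{row}(p)$ there is a curve through $p$, along which $J$ and its cores are differentiable, such that*
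$$\dot t=\sum_{l=1}^r f\otimes_l t_l. \tag{4.1}$$

*Proof.* Let $u_i$ be right singular vectors of $p$ that form an orthonormal basis of $\operatorname{row}(p)$, and let $R_i$ be the reflection in $u_i$. The *support* of a tensor is the smallest subspace whose tensor power contains it.

Suppose first that $p$ has rank $m$. Each product $R_iR_{i'}$ fixes the shape $p$, but $R_1$ does not. By injectivity and Lemma 2.1, some core satisfies $R_1t(p)\ne t(p)$. All the tensors $R_it(p)$ are equal. So $t(p)-R_1t(p)$ is nonzero and odd under every $R_i$, which forces $r\ge m$.

Since $m\ge3$, the group generated by the products $R_iR_{i'}$ acts on the lines $\mathbb Ru_i$ by distinct characters. The support of $t(p)$ is invariant under this group, so it is spanned by some of the $u_i$. If it omitted $u_i$, then $R_i$ would fix $t(p)$. Hence the support is $\operatorname{row}(p)$, which is not contained in $H_0$.

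Some leg of $t(p)$ thus has a nonzero component outside $H_0$. This remains true after a different leg is contracted with a suitable unit vector $e\in\operatorname{row}(p)$. Rotating $e$ towards $f$ gives (4.1), where $t_l$ is the contraction of leg $l$ with $e$.

Suppose now that $p$ has rank $m-1$. Represent it with rows proportional to $u_1,\dots,u_{m-1}$ and a zero last row. Define $p_\tau$ by replacing the last row with $\tau f$ and normalizing. Its velocity is orthogonal to the $SO(m)$-orbit. Since $J$ is an immersion, $\dot J$ is nonzero and linear in $f$. By Lemma 2.1, the derivative of every core is linear in $f$, and some core has $\dot t\ne0$.

By equivariance, $\dot t\in(\operatorname{row}(p)\oplus\mathbb Rf)^{\otimes r}$ is obtained by substituting $f$ into one fixed expression. Linearity forces each term to contain $f$ exactly once, which gives (4.1). The product of $R_i$ and the reflection in $f$ fixes the shape $p_\tau$, so $R_it_l=-t_l$ for all $i$ and $l$. A nonzero $t_l$ therefore has order at least $m-1\ge2$ and support $\operatorname{row}(p)\not\subset H_0$. □

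*Proof of Theorem 4.1.* Apply Lemma 4.1 with
$$\mathbb R^{N_0}=\mathbb R^{m-2}\oplus(\mathbb R^2\otimes\mathbb R^N).$$
This gives (2.5) with $b=4$, $c=3(m-2)$ and
$$H=H_0\oplus(\mathbb R^2\otimes\mathbb R^{m-2}),\qquad H^\perp=W_1\oplus W_2,$$
where $W_1$ and $W_2$ are the copies of $\mathbb R^2\otimes\mathbb R^N$ coming from the two copies of $\mathbb R^N$ in $\mathbb R^{N_0}$. Since $G\subset O(N_0)$, the point $\mu$ of Lemma 4.1 is $G$-invariant. To define probes, let the $e_\alpha$ be the basis of $H_0$ and take the $\hat e_\alpha$ in $H\cap H_0^\perp$.

Let $p$ be a nearest shape to $\mu$. For $N\ge2m$ we may move it by $O(N_0)$ so that $\operatorname{row}(p)\subset H_0\oplus W_1$. We verify the hypothesis of Proposition 3.1 in three steps.

*Step 1: a probe of order at least two.* Apply Lemma 4.2 with $f\in W_2$. Some $t_l$ has a nonzero component with $j-1\ge1$ legs in $W_1$ and vectors $e_\alpha$ in its other legs. Inserting $\zeta_\alpha$ into (4.1) has the same effect as inserting $e_\alpha$. Let $v$ be the corresponding real probe, whose free legs are these $j-1$ legs and leg $l$. Only the $l$-th term of (4.1) has leg $l$ in $W_2$, so $\dot v\ne0$.

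If $j\ge3$, we are done. Assume from now on that $j=2$.

*Step 2: making that probe nonzero at a nearest shape.* We find an invariant $\mu'\in K^\circ$ with a nearest shape $p'$ such that $v(p')\ne0$. If $v(p)\ne0$, take $\mu'=\mu$ and $p'=p$.

Suppose that $v(p)=0$. Listing leg $l$ first, we have
$$\dot v=f\otimes a+a'\otimes f,\qquad a,a'\in W_1,\quad a\ne0,$$
with $a$ and $a'$ independent of $f$. Let $\iota:W_1\to W_2$ be the natural $G$-equivariant isometry. Put $T=\sum_i\iota w_i\otimes w_i$, where $(w_i)$ is an orthonormal basis of $W_1$. This tensor is traceless and $G$-invariant. For $f=\iota a/\|a\|$ we have $\langle T,\dot v\rangle=\|a\|>0$.

For every $\theta>0$, the function $\|J(\cdot)-\mu\|^2-\theta\langle T,v(\cdot)\rangle$ thus falls below $\min\|J(\cdot)-\mu\|^2$ along the curve. So $v\ne0$ at each of its minimizers. By (3.2), these are the nearest shapes to $\mu'=\mu+\theta\Pi\tilde T/2$. This point is $G$-invariant, and it lies in $K^\circ$ for small $\theta$.

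*Step 3: freeing a third leg.* Since $r\ge3$, at least one leg of $t$ was filled with some $\zeta_\alpha$ in the definition of $v$. After reordering the legs,
$$t(p')(\zeta_\alpha,\boldsymbol\zeta,u,u')\ne0,$$
where $\boldsymbol\zeta$ lists the other inserted vectors and $u,u'$ lie in the projection of $\operatorname{row}(p')$ onto $H^\perp$. The same holds with $\zeta_\alpha$ replaced by some $e\in\{e_\alpha,\hat e_\alpha\}$.

Choose a unit vector $f\in H^\perp$ orthogonal to $\operatorname{row}(p')$, and move $p'$ by rotating $e$ towards $f$. The tensor $t(p')$ vanishes when any argument equals $f$. Also $f$ is orthogonal to $u$, $u'$ and all the inserted vectors. Hence
$$\dot t(f,\boldsymbol\zeta,u,u')=t(p')(e,\boldsymbol\zeta,u,u')\ne0.$$
Taking the real or the imaginary part gives a probe of order three that is active at $\mu'$. Proposition 3.1 now applies. □

## 5 Affine Shape Spaces $A\Sigma_m^k$

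Let $P(p)$ be the orthogonal projection onto $\operatorname{row}(p)$. For the embedding $P$, a sample extrinsic mean is spanned by $m$ leading eigenvectors of $n^{-1}\sum P(X_i)$ (Bhattacharya (2008, Proposition 7.1)).

**Theorem 5.1.** *Let $m\ge1$, and let $J$ be a uniform embedding of $A\Sigma_m^k$.*

*(a) If $J$ has degree at most two, then for every large $k$ there is $c_k>0$ such that $\|J(p)-J(p')\|=c_k\|P(p)-P(p')\|$ for all $p,p'$. In particular, $J$ and $P$ have the same extrinsic means.*

*(b) Otherwise $J$ is hard.*

*Proof.* (a) Each core $t(p)\in\operatorname{row}(p)^{\otimes r}$ is fixed by the orthogonal group of $\operatorname{row}(p)$, and $O(q)$ is transitive on $M$. So cores of order zero are constant, cores of order one vanish, and cores of order two are fixed multiples of $P$.

By Lemma 2.1, $J(p)-J(p')$ is a linear function of $P(p)-P(p')$. The latter differences span the traceless symmetric matrices, and on this space the linear function is equivariant. The space is irreducible, so Schur's lemma shows that the function multiplies all lengths by one constant. The constant is positive by injectivity.

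(b) Take $c=0$ and $b=1$ in (2.5), and let $\mu$ be the mean of $J$ under the uniform distribution. Then $\mu$ is invariant and lies in $K^\circ$. By transitivity every shape is nearest to $\mu$. A nonzero core of order at least three is therefore an active probe, and Proposition 3.1 applies. □

**Remark 5.1.** The case $m=1$ concerns axial data. Unless P = NP, the principal axis is the only extrinsic mean on real projective space that comes from a uniform embedding and can be computed in time polynomial in the input length and the inverse accuracy.

## 6 Approximation Algorithms

Call a uniform embedding *$k$-free* if (2.1) has no identity factors and its coefficients do not depend on $q$. Examples are $z'z$, $(z'z)^{1/2}$, $P$, the Veronese–Whitney embedding of $\Sigma_2^k$, and the embedding of Remark 4.1.

**Proposition 6.1.** *Let $J$ be a $k$-free embedding of any of the three shape spaces. A shape $p$ with $F_n(p)\le V_n+\varepsilon$ can be found*

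*(a) in time $\exp(\varepsilon^{-C})$ times a polynomial in the input length;*

*(b) in time polynomial in the input length and $1/\varepsilon$, if $J$ has degree at most two.*

*Proof.* The squared extrinsic distance between two preshapes is a continuous semialgebraic function of the $2m\times2m$ Gram matrix of their rows, and this function does not depend on $k$. By the Łojasiewicz inequality it is Hölder continuous, with some exponent $\alpha\le1$.

(a) Represent the $X_i$ by preshapes, so that $B=n^{-1}\sum X_i'X_i$ has trace one. Let $U$ be spanned by the eigenvectors of $B$ with eigenvalue greater than $\eta$. Then $\dim U\le1/\eta$. Let $U_1\subset U^\perp$ have dimension $\min(m,\dim U^\perp)$.

Given a preshape $p$, keep the components of its rows in $U$ and move the remaining components isometrically into $U_1$. The resulting preshape $\tilde p$ satisfies $\tilde p\tilde p'=pp'$ and
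$$\frac1n\sum_i\|X_i(p-\tilde p)'\|^2=\operatorname{tr}\big[(p-\tilde p)B(p-\tilde p)'\big]\le4\eta.$$
By Jensen's inequality, $|F_n(p)-F_n(\tilde p)|=O(\eta^{\alpha/2})$. Take $\eta$ to be a small multiple of $\varepsilon^{2/\alpha}$, and search a net of mesh $\eta$ among the preshapes with rows in $U\oplus U_1$. This net has at most $\exp(\varepsilon^{-C})$ points. Approximate eigenvectors suffice, because we only need $B\le2\eta I$ as a quadratic form on $U^\perp$.

(b) Write $p=yV'$. By Hölder continuity it suffices to let $y$ run over a net of size $\varepsilon^{-O(1)}$. For fixed $y$, $F_n$ is a polynomial of degree at most two in $V$. The constraints are the $m(m+1)/2$ quadratic equations $V'V=I_m$, to which we may add $\|V\|^2\le m$.

Bienstock (2016) showed that a quadratic program with a fixed number of quadratic constraints, one of them strictly convex, can be solved to within $\eta$ of feasibility and optimality in time polynomial in its length and $\log(1/\eta)$. Apply this with $\eta$ a small multiple of $\varepsilon$, and replace the output by its polar factor. □

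The exponential time hypothesis states that, for some $\beta>0$, 3-SAT with $s$ variables cannot be solved in time $O(2^{\beta s})$ (Impagliazzo and Paturi (2001)).

**Corollary 6.1.** *Assume the exponential time hypothesis, and let $J$ be as in Theorem 4.1 or Theorem 5.1(b). There is $\gamma>0$ such that $V_n$ cannot be computed within $\varepsilon$ in time $\exp(\varepsilon^{-\gamma})$ times a polynomial in the input length. If $J$ is also $k$-free, Proposition 6.1(a) is therefore optimal up to the value of $C$.*

*Proof.* Compose the reduction from 3-SAT to the clique problem with the reduction of Proposition 3.1. A formula in $s$ variables becomes an input of length $s^{O(1)}$, and accuracy $\varepsilon=s^{-C}$ decides it, for some $C$. Any $\gamma<1/C$ would then give a subexponential algorithm for 3-SAT. □

**Remark 6.1.** Reflection shapes and affine shapes have embeddings of degree two in every dimension, and so do Kendall's planar shapes. The proof of Lemma 4.2 shows that recording orientation in $\mathbb R^m$ requires degree at least $m$. This is why the obstruction begins at $m=3$.

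## References

Banach, S. (1938). Über homogene Polynome in $(L^2)$. *Studia Math.*, **7**, 36–44.

Bandulasiri, A. and Patrangenaru, V. (2005). Algorithms for nonparametric inference on shape manifolds. *Proc. JSM 2005*, 1617–1622.

Basu, S., Pollack, R. and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, Berlin.

Bhattacharya, A. (2008). Statistical analysis on manifolds: A nonparametric approach for inference on shape spaces. *Sankhyā*, **70-A**, 223–266.

Bhattacharya, R. and Patrangenaru, V. (2003). Large sample theory of intrinsic and extrinsic sample means on manifolds I. *Ann. Statist.*, **31**, 1–29.

Bienstock, D. (2016). A note on polynomial solvability of the CDT problem. *SIAM J. Optim.*, **26**, 488–498.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer, Berlin.

Diaconis, P. and Forrester, P. J. (2017). Hurwitz and the origins of random matrix theory in mathematics. *Random Matrices Theory Appl.*, **6**, 1730001.

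Dimitrić, I. (1996). A note on equivariant embeddings of Grassmannians. *Publ. Inst. Math. (Beograd)*, **59**, 131–137.

Dryden, I. L., Kume, A., Le, H. and Wood, A. T. A. (2008). A multi-dimensional scaling approach to shape analysis. *Biometrika*, **95**, 779–798.

Groemer, H. (1996). *Geometric Applications of Fourier Series and Spherical Harmonics*. Cambridge Univ. Press.

Hillar, C. J. and Lim, L.-H. (2013). Most tensor problems are NP-hard. *J. ACM*, **60**, Article 45.

Huckemann, S. (2011). Inference on 3D Procrustes means: Tree bole growth, rank deficient diffusion tensors and perturbation models. *Scand. J. Statist.*, **38**, 424–446.

Impagliazzo, R. and Paturi, R. (2001). On the complexity of $k$-SAT. *J. Comput. System Sci.*, **62**, 367–375.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 85–103. Plenum, New York.

Lai, Z., Lim, L.-H. and Ye, K. (2024). Grassmannian optimization is NP-hard. arXiv:2406.19377.

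Mixon, D. G., Needham, T. and Willey, N. (2026). Certifiably correct Fréchet means in orbit spaces. arXiv:2610.24191.

Motzkin, T. S. and Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, **17**, 533–540.

Nesterov, Yu. (2003). Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper 2003/71.

Peregudin, A. (2026). Sharp approximation thresholds for power means of common-subspace volumes. arXiv:2610.39148.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5. École Polytechnique.

Sugathadasa, M. S. (2006). *Affine and Projective Shape Analysis with Applications*. Ph.D. dissertation, Texas Tech University.

Weyl, H. (1939). *The Classical Groups*. Princeton Univ. Press.

Zhu, H., Chen, L. and Hayashi, M. (2010). Additivity and non-additivity of multipartite entanglement measures. *New J. Phys.*, **12**, 083002.
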